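# Identification and Estimation of a Biased Density with an Unknown Weight for Three Classes of Dependent Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each term of a stationary sequence with density $f$ is retained with a probability $w$ that depends on its value and is bounded away from zero. Only the retained values and their order are observed, and $w$ is unknown. For independent data and first-order Markov chains, $f$ cannot be recovered. We prove that it is identified in three settings: nondegenerate Markov chains of order at least two, monotone transforms of finite moving averages with regular innovations, and Baire-generic exponentially strongly mixing sequences. We give an estimator that is consistent when the population lies in a known compact class and a lower bound on $w$ is known. For moving averages of known order and log-linear weights, an adaptive wavelet estimator attains the usual thresholding rate.

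## 1. Introduction

A biased sample $Z_1,\dots,Z_n$ has the density

$$g(x)=\mu^{-1}w(x)f(x),\qquad \mu=\int wf, \tag{1.1}$$

and the object of interest is $f$. For a known weight $w$ and independent data, the problem is well understood [2–4]. Chesneau [1] treated exponentially strongly mixing data and showed that hard thresholding attains the usual rate up to a logarithmic factor.

The assumption hardest to justify in practice is that $w$ is known. For independent data it cannot be dropped, since $(f,w)$ and $(g,1)$ produce the same observations. We show that serial dependence can take its place. We put the dependence assumption on the population sequence $(X_t)$, and retain each $X_t$ with probability $w(X_t)$. Neither the times of the retained terms nor the number of omitted terms is observed. For an arbitrary measurable $w$ bounded away from zero, we prove the following.

1. Suppose that $(X_t)$ is a Markov chain of order $d\ge2$ with positive densities, satisfying one integrability and two nondegeneracy conditions. Among all chains of order at most $d$, the law of the observations determines $f$, the transition law and $w$, including the fraction of data lost. This fails for $d=1$.
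2. Suppose that $(X_t)$ is a monotone transform of a moving average of order $q\ge1$ whose innovations have a positive density and a nonvanishing characteristic function. Then $f$ is determined among all $q$-dependent populations.
3. The mixing condition of [1] alone determines $f$, for all populations outside a meagre set.

The common reason is that omissions lengthen the memory of a sequence, and in these settings only the correct weight undoes the effect. We also construct two estimators. The first is consistent on compact classes. The second applies in setting 2 when $q$ is known and $\ln w$ lies in a known finite-dimensional family. For it, not knowing $w$ adds only a term of order $\ln n/n$ to the usual bound on the mean integrated squared error (MISE).

Earlier work on unknown weights uses extra data: recaptured individuals [5], several samples [6], or an instrument [7]. The closest result that we know is [8], which identifies a finite Markov chain observed at unknown times from known zeros of its transition matrix. There the gaps are independent of the chain, so the sample is unbiased. The kernel of a first-order chain under state-dependent rejection appears in [9], and mixing under independent sampling is studied in [10, 11]. Our nondegeneracy conditions are of the type used in [12], and our operator notation is that of observable operator models [13].

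Section 2 describes the model and Section 3 the wavelet basis. The estimators are in Section 4, the results in Section 5 and the proofs in Section 6.

## 2. Assumptions on the Model

A *population* is the law $P$ of a strictly stationary sequence $(X_t)_{t\in\mathbb Z}$ in $[0,1]$ such that every $(X_1,\dots,X_k)$ has a density $f_k$. We write $f=f_1$ and $P(h)=\mathbb E\,h(X_1,\dots,X_k)$. Populations form a complete metric space for the distance $\sum_k2^{-k}\|f_k-f_k'\|_1$. The strong mixing coefficients are

$$a_m(P)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge m)\},$$

and $P$ is *$q$-dependent* if $a_{q+1}(P)=0$.

A *weight* is a measurable function $w:[0,1]\to(0,1]$ with $\inf w>0$. Given $(X_t)$, the terms are retained independently with probabilities $w(X_t)$. We condition on the retention of $X_0$ and list the retained values in order as $(Z_i)_{i\in\mathbb Z}$, with $Z_0=X_0$. This induced sequence is strictly stationary and has the marginal density (1.1). We denote its law by $P^w$ and put $\mu_w=\int wf$.

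**Definition 2.1.** The density is *identified at $P$ within a class $\mathcal C$* if, for all weights $w,w'$ and all $P'\in\mathcal C$, the equality $P'^{\,w'}=P^w$ implies $f'=f$ almost everywhere.

We consider three settings.

**(H1) Markov chains.** The sequence is Markov of order $d\ge2$, $f_{d+1}>0$ almost everywhere, and:

- (a) $\iint f_{2d}(y,z)^2/(f_d(y)f_d(z))\,dy\,dz<\infty$;
- (b) if $\Phi(X_1,\dots,X_d)$ is square integrable and has conditional mean zero given $(X_2,\dots,X_{d+1})$, then $\Phi=0$;
- (c) for almost every $(y,x,x')\in[0,1]^{d-1}\times[0,1]^2$, the conditional laws of $X_0$ given $(X_1,\dots,X_d)=(y,x)$ and given $(X_1,\dots,X_d)=(y,x')$ differ.

For example, let $\xi_t=m(\xi_{t-d},\dots,\xi_{t-1})+\varepsilon_t$ be a stationary autoregression with standard Gaussian innovations. Suppose that $m$ is continuous, injective in its first argument, and either linear or bounded. Condition (b) follows by Gaussian deconvolution. In (c), the ratio of the two conditional densities is proportional to $e^{(x-x')m(\cdot,y)}$. For linear $m$, the integral in (a) equals $\prod_i(1-\rho_i^2)^{-1}$, where the $\rho_i<1$ are canonical correlations. For bounded $m$, it is finite because the $d$-step and stationary densities lie between $\prod_ie^{-z_i^2/2\pm C(1+|z_i|)}$. A quantile transformation then gives (H1) with any prescribed positive density $f$.

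**(H2) Moving averages.** We have

$$X_t=G(\xi_t),\qquad \xi_t=c_0\varepsilon_t+\dots+c_q\varepsilon_{t-q},\qquad q\ge1,\quad c_0c_q\ne0.$$

The $\varepsilon_t$ are i.i.d., with a positive density on $\mathbb R$ and a characteristic function without zeros. The function $G$ is strictly increasing and such that $X_t$ has a density. The coefficients, the innovation law and $G$ are unknown.

**(H3) Exponential mixing.** For $\gamma,c,\theta>0$, let $\mathcal M(\gamma,c,\theta)$ be the set of populations with

$$a_m(P)\le\gamma\exp(-cm^\theta),\qquad m\ge1.$$

This set is closed, because $a_m$ can be computed from finite-dimensional events. Let $\mathcal M(\theta)$ be the union of these sets over $\gamma$ and $c$.

## 3. Wavelets and Besov Balls

We use the boundary-corrected Daubechies basis of $\mathbb L^2([0,1])$ from [14]. It consists of the functions $\phi_{\tau,k}$, $0\le k<2^\tau$, and $\psi_{j,k}$, $j\ge\tau$, $0\le k<2^j$. A function of level $j$ is bounded by $C2^{j/2}$ and supported on an interval of length $C2^{-j}$.

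Let $\alpha_{\tau,k}$ and $\beta_{j,k}$ be the coefficients of $f$. For $s>0$ and $p,r\ge1$, we write $f\in B^s_{p,r}(M)$ if

$$\|\alpha_{\tau,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M.$$

## 4. Estimators

**A minimum distance estimator.** Let $\mathcal K$ be a compact set of populations, and let $\mathcal W$ be the set of weights bounded below by a given $\underline w>0$. We give $\mathcal W$ the weak-* topology of $\mathbb L^\infty$, for which it is compact and metrizable. Enumerate the monomials in finitely many variables as $h_1,h_2,\dots$. Let $\bar h_j$ be the average of $h_j$ over the blocks of consecutive observations, or $0$ if there is no such block. Let $(\widehat P,\widehat w)$ be a measurable minimizer over $\mathcal K\times\mathcal W$ of

$$\sum_{j\ge1}2^{-j}\,|\bar h_j-P'^{\,w'}(h_j)|. \tag{4.1}$$

This criterion is continuous by Lemma 6.1 below. We define $\widehat f^{D}$ as the marginal density of $\widehat P$.

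**A hard thresholding estimator.** Suppose that $q$ is known and that

$$w(x)\propto\exp(\omega_0\cdot T(x)),\qquad\omega_0\in\Omega. \tag{4.2}$$

Here $\Omega$ is a known compact convex subset of a Euclidean space and $T$ is a known bounded measurable vector function. We assume that $e\cdot T(X_0)$ is nonconstant for every $e\neq0$. This covers step functions on a given partition, log-polynomials and log-splines.

Put $v_\omega=C_0e^{-\omega\cdot T}$, with $C_0>0$ chosen so that $v_\omega\le1/2$ for all $\omega\in\Omega$. For a function $h$ of $k$ variables, set

$$\widehat L_\omega(h)=\frac1n\sum_{1\le i_1<\dots<i_k\le n}h(Z_{i_1},\dots,Z_{i_k})\prod_{l=1}^kv_\omega(Z_{i_l})\prod_{\substack{i_1<i<i_k\\ i\notin\{i_1,\dots,i_k\}}}(1-v_\omega(Z_i)). \tag{4.3}$$

This averages $h$ over a second selection of the data, made with the weight $v_\omega$. In particular, $\widehat L_\omega(1)=n^{-1}\sum_iv_\omega(Z_i)$.

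Enumerate the pairs $(h_j,h_j')$ of monomials so that both members have $k_j\le j$ variables. Put $h_j''=h_j(z_1,\dots,z_{k_j})\,h_j'(z_{k_j+q+1},\dots,z_{2k_j+q})$ and

$$\widehat\Gamma_j(\omega)=\widehat L_\omega(1)\widehat L_\omega(h_j'')-\widehat L_\omega(h_j)\widehat L_\omega(h_j').$$

In the spirit of the generalized method of moments [15], let $\widehat\omega$ be a measurable minimizer of $\|\widehat\Gamma(\omega)\|=\sum_j2^{-j}|\widehat\Gamma_j(\omega)|$ over $\Omega$. It makes the twice-selected sequence as nearly $q$-dependent as possible.

Finally, set

$$\widehat\beta_{j,k}=\frac{\sum_i\psi_{j,k}(Z_i)v_{\widehat\omega}(Z_i)}{\sum_iv_{\widehat\omega}(Z_i)},$$

and define $\widehat\alpha_{\tau,k}$ in the same way. Following [1, 16], let

$$\widehat f^H=\sum_k\widehat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_k\widehat\beta_{j,k}\mathbb I_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_n\}}\psi_{j,k},\qquad\lambda_n=\sqrt{\frac{\ln n}{n}},$$

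where $j_1$ is the largest integer with $2^{j_1}\le n/\ln n$. We take $n$ large enough that $j_1\ge\tau$.

## 5. Results

**Theorem 5.1 (Markov chains).** *Let $P$ satisfy (H1) with order $d\ge2$, and let $P'$ be any Markov population of order at most $d$. If $P'^{\,w'}=P^w$ for two weights $w,w'$, then $w'=w$ almost everywhere and $P'=P$.*

If both populations satisfy (H1), their orders need not be known: apply the theorem to the one of larger order.

The restriction $d\ge2$ is necessary. If $P$ is Markov of order one, then so is $P^w$, by the strong Markov property. Hence $(P^w,1)$ explains the data as well as $(P,w)$ does. Some nondegeneracy is also needed. If $X_t$ encodes an independent i.i.d. component, selection on that component is confounded with a change in its law.

**Theorem 5.2 (moving averages).** *If $P$ satisfies (H2) with order $q$, the density is identified at $P$ within the class of all $q$-dependent populations. Consequently, it is identified within the class of all populations satisfying (H2), of any order.*

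The proof rests on an exact finite difference identity (see Proposition 6.4).

**Theorem 5.3 (generic mixing sequences).** *For all $\gamma,c,\theta>0$, there is a dense $G_\delta$ subset of $\mathcal M(\gamma,c,\theta)$ at every point of which the density is identified within $\mathcal M(\theta)$.*

This is a statement about Baire category. The exceptional set contains the i.i.d. laws, and the theorem does not decide the case of a given model, such as a GARCH model.

**Theorem 5.4 (consistency of $\widehat f^D$).** *Suppose that $P\in\mathcal K$ is ergodic, that $w\in\mathcal W$, and that the density is identified at $P$ within $\mathcal K$. Then $\|\widehat f^D-f\|_1\to0$ almost surely. If the marginal densities in $\mathcal K$ are uniformly bounded, the MISE also tends to zero.*

No regularity of $w$ is required. For instance, $\mathcal K$ may consist of all chains of order at most $d$ whose density $f_{d+1}$ lies in a fixed Hölder ball and is at least a fixed positive constant. Then $\widehat f^D$ is consistent at each member satisfying (H1).

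**Theorem 5.5 (upper bound for $\widehat f^H$).** *Assume (H2) with $q$ known, and (4.2). Then $\mathbb E|\widehat\omega-\omega_0|^2=O(1/n)$. Suppose also that $f$ is bounded and belongs to $B^s_{p,r}(M)$, with either $p\ge2$ and $s>0$, or $1\le p<2$ and $s>1/p$. If $\kappa$ is large enough in terms of $q$, $\sup f$, $\inf w$ and the basis, then*

$$\mathbb E\int_0^1(\widehat f^H-f)^2\le C_1\Big(\frac{\ln n}{n}\Big)^{2s/(2s+1)}+C_2\frac{\ln n}{n}.$$

*The constant $C_1$ depends only on these quantities, on $\kappa$ and on the Besov ball. The constant $C_2$ may also depend on $P$, $w$, $T$ and $\Omega$.*

The leading term is the thresholding rate for direct independent observations [16]. We prove no rate for nonparametric weights, or under (H1) or (H3).

## 6. Proofs

### 6.1. Auxiliary Results

For a bounded function $h$ of $k$ variables and weights $u_1,\dots,u_{k-1}$, put

$$L_P(h;u_1,\dots,u_{k-1})=\sum_{0=t_1<\dots<t_k}\mathbb E\Big[h(X_{t_1},\dots,X_{t_k})\prod_{i<k}\ \prod_{t_i<t<t_{i+1}}(1-u_i(X_t))\Big].$$

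The series converges absolutely, and $L_P(h;1,\dots,1)=P(h)$.

**Lemma 6.1.**

*(1) For all weights,*

$$L_{P^w}(h;v_1,\dots,v_{k-1})=\mu_w^{-1}L_P(w^{\otimes k}h;wv_1,\dots,wv_{k-1}). \tag{6.1}$$

*In particular, $P^w(h)=\mu_w^{-1}L_P(w^{\otimes k}h;w,\dots,w)$ and $(P^w)^v=P^{wv}$.*

*(2) If $\zeta$ is a constant weight, then $a_m(P^\zeta)\le a_m(P)$.*

*(3) Let $P_n\to P$, and let $u_n\to u$ weak-\*, where the $u_n$ are weights with a common positive lower bound. Then $P_n^{u_n}(h)\to P^u(h)$ for every bounded measurable $h$.*

*Proof of Lemma 6.1.* (1) Let $\delta_t$ be the retention indicator, and rewrite the sum over indices of $Z$ as a sum over times of $X$. Each time $t_i$ contributes the factor $\delta_{t_i}$, and each intermediate time the factor $1-\delta_tv_i(X_t)$. The conditioning on $\delta_0=1$ contributes $1/\mu_w$. Taking the conditional expectation given $(X_t)$ gives (6.1).

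(2) This is known [10, 11], and we recall the argument. The retention times are independent of $(X_t)$. Given these times, a past and a future event have covariance at most $a_m(P)$ in absolute value. Their conditional probabilities depend on disjoint sets of i.i.d. gaps, so they are uncorrelated.

(3) Use the series for $P^u(h)$ from (1). The terms with $t_k>N$ are controlled by the probability of fewer than $k$ retentions in $N$ steps, which tends to zero uniformly in $n$. Each other term integrates an $\mathbb L^1$-convergent function against a tensor product of factors $u_n$ and $1-u_n$. These tensor products are bounded and converge weak-\*, as one sees by testing on product functions. □

Define the state $S_t=(X_{t-d+1},\dots,X_t)$ under (H1), and $S_t=(\varepsilon_{t-q+1},\dots,\varepsilon_t)$ under (H2). Let $\pi$ be its law and $H=\mathbb L^2(\pi)$. For a bounded $h$ and a weight $u$, set

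$$M_h\Psi(S_0)=\mathbb E[h(X_1)\Psi(S_1)\mid S_0],\qquad R_u=(I-M_{1-u})^{-1}.$$

We have $\|M_h\|\le\|h\|_\infty$. The Markov property of the state gives

$$L_P(h_1\otimes\dots\otimes h_k;u_1,\dots,u_{k-1})=\langle1,M_{h_1}R_{u_1}M_{h_2}\cdots R_{u_{k-1}}M_{h_k}1\rangle. \tag{6.2}$$

Since $M_11=M_1^*1=1$, we also have

$$R_uM_u1=1,\qquad R_u^*M_u^*1=1. \tag{6.3}$$

These two identities hold for any bounded $u$ for which $R_u$ exists.

**Lemma 6.2.** *Assume (H1) or (H2), and let $R=R_u$ for a weight $u$. As $k\ge1$ and the bounded functions $h_i$ vary, each of the families*

$$\{RM_{h_1}\cdots RM_{h_k}1\},\qquad\{R^*M_{h_1}^*\cdots R^*M_{h_k}^*1\}$$

*spans a dense subspace of $H$. This remains true if the leftmost $R$ or $R^*$ is deleted.*

*Proof of Lemma 6.2.* First let $u=1$, so that $R=I$. Under (H1),

$$M_{h_1}\cdots M_{h_d}1=M_1^d(h_1\otimes\dots\otimes h_d),\qquad M^*_{h_d}\cdots M^*_{h_1}1=h_1\otimes\dots\otimes h_d.$$

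Condition (b) says that $M_1^*$ is injective, so $M_1^d$ has dense range. Both claims follow.

Under (H2), there are invertible triangular matrices $A,B$ such that

$$(\xi_1,\dots,\xi_q)=AS_0+BS_q, \tag{6.4}$$

and $S_0,S_q$ are independent. If $\Phi$ is orthogonal to the first family, then $\mathbb E[\Phi(S_0)e^{i\lambda\cdot AS_0}]\,\mathbb E[e^{i\lambda\cdot BS_q}]=0$ for all $\lambda$. The second factor has no zeros, so $\Phi=0$. For the second family, exchange the roles of $S_0$ and $S_q$.

For general $u$, let $V$ be the closed span of the first family. It contains $1$ by (6.3) and is invariant under every $RM_h$, hence under $R=I+RM_{1-u}$. The spectrum of $R$ is a compact subset of the open right half-plane. For small $t>0$, the operator $I-tR$ therefore has spectral radius below one, and $R^{-1}=t\sum_{j\ge0}(I-tR)^j$ preserves $V$. Thus every $M_h$ preserves $V$, and $V=H$ by the case $u=1$. The same argument applies to the adjoints. The last claim holds because $R$ is invertible. □

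The next result expresses any competing population through the operators of $P$. The ratio $w/w'$ may exceed $2$, so a geometric series is not available.

**Proposition 6.3.** *Let $P$ satisfy (H1), let $P'^{\,w'}=P^w$, and put $u=w/w'$. Then $I-M_{1-u}$ has a bounded inverse $R$. With $\mu=\int wf$ and $\mu'=\int w'f'$,*

$$P'(h_1\otimes\dots\otimes h_k)=\frac{\mu'}{\mu}\langle1,M_{uh_1}RM_{uh_2}\cdots RM_{uh_k}1\rangle. \tag{6.5}$$

*Proof of Proposition 6.3.* Let $0<\zeta_i\le\zeta_0:=\inf w'$. Apply (6.1) to both populations, with the functions $h_i/w'$ and the weights $\zeta_i/w'$. By (6.2),

$$L_{P'}(h_1\otimes\dots\otimes h_k;\zeta_1,\dots,\zeta_{k-1})=\frac{\mu'}{\mu}\langle1,M_{uh_1}R_{\zeta_1u}\cdots R_{\zeta_{k-1}u}M_{uh_k}1\rangle. \tag{6.6}$$

The left side is analytic on the polydisc $|1-\zeta_i|<1$.

For $\zeta\in\mathbb C$, put $A(\zeta)=M_{1-\zeta u}$. The kernel of $A(\zeta)^d$ is dominated by a multiple of that of $M_1^d$, so it is Hilbert–Schmidt by condition (a). The analytic Fredholm theorem [17, Theorem VI.14] states that, for an analytic family $F$ of compact operators on a connected open set, $(I-F)^{-1}$ is meromorphic as soon as it exists at one point. Hence

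$$R_{\zeta u}=\big(I+A(\zeta)+\dots+A(\zeta)^{d-1}\big)\big(I-A(\zeta)^d\big)^{-1}$$

is meromorphic on $\mathbb C$.

Suppose that it has a pole at $1$, with leading Laurent coefficient $Q\neq0$. In (6.6), fix all the $\zeta_i$ but one at $\zeta_0$, and continue analytically in the remaining variable. The left side has no pole. Thus $\langle\Phi,Q\Psi\rangle=0$ for $\Phi$ and $\Psi$ in the families of Lemma 6.2, taken for the weight $\zeta_0u$ and with the leftmost factor deleted. This forces $Q=0$, a contradiction.

So $R_{\zeta u}$ is analytic at $1$, and by continuity its value there inverts $I-M_{1-u}$. Setting all $\zeta_i=\zeta$ in (6.6) and continuing to $\zeta=1$ gives (6.5). □

Under (H2), let $K=K_u=R_uM_u$. This is the transition operator of the state from one retained time to the next. It has the invariant law $\nu_u(\Psi)=\mu_u^{-1}\langle1,M_u\Psi\rangle$. Put $D(u)\Psi=K_u^q\Psi-\nu_u(\Psi)$. The map $u\mapsto D(u)$ is smooth for the supremum norm. If $(Y_i)$ has law $P^u$ and $h,h'$ are product functions, then (6.1)–(6.3) give

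$$\operatorname{Cov}\big(h(Y_{1-k},\dots,Y_0),\,h'(Y_{q+1},\dots,Y_{q+k})\big)=\mu_u^{-1}\langle\Phi,D(u)\Psi\rangle, \tag{6.7}$$

where $\Phi=M^*_{uh_k}R_u^*\cdots R_u^*M^*_{uh_1}1$ and $\Psi=R_uM_{uh_1'}\cdots R_uM_{uh_k'}1$. By Lemma 6.2, $P^u$ is $q$-dependent if and only if $D(u)=0$.

**Proposition 6.4.** *Assume (H2).*

*(1) $P^u$ is $q$-dependent if and only if $u(X_0)$ is almost surely constant.*

*(2) If the derivative of $D$ at a constant $u_0\in(0,1)$ vanishes in a bounded direction $\eta$, then $\eta(X_0)$ is almost surely constant.*

*Proof of Proposition 6.4.* Write $\tilde u=u\circ G$, and put $x=AS_0$ and $y=BS_q$ as in (6.4). Both vectors have positive densities on $\mathbb R^q$. Let $J$ be the set of times in $\{1,\dots,q\}$ that are retained. After time $q$, a further $q-|J|$ retentions are needed to reach the $q$th one. Therefore, as a function of $x$,

$$K^q\Psi=\mathbb E\Big[\sum_{J}\ \prod_{i\in J}\tilde u(x_i+y_i)\prod_{i\notin J}\big(1-\tilde u(x_i+y_i)\big)\,(K^{q-|J|}\Psi)(S_q)\Big], \tag{6.8}$$

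where the expectation is over $S_q$.

(1) Sufficiency is Lemma 6.1(2). Conversely, suppose that $D(u)=0$, so that (6.8) is constant for almost every $x$. Fix $b\in\mathbb R$ and put $\Delta(t)=\tilde u(t+b)-\tilde u(t)$. Taking a difference of step $b$ in each of $x_1,\dots,x_q$ gives

$$\mathbb E\Big[\prod_{i=1}^q\Delta(x_i+y_i)\,\big((I-K)^q\Psi\big)(S_q)\Big]=0\quad\text{for almost every }x.$$

The operator $K$ is nilpotent on $\ker\nu_u$, so $I-K$ is invertible there. Using a countable dense set of functions $\Psi$, we find an $x$ for which $\prod_i\Delta(x_i+y_i)$ is orthogonal to $\ker\nu_u$. This product is then a multiple of $d\nu_u/d\pi=M_u^*1/\mu_u$, which is at least $\inf u$.

Since $\tilde u$ is bounded, the Lebesgue average of the product over $y\in[-N,N]^q$ tends to zero as $N\to\infty$. The multiple is therefore zero, and $\Delta=0$ almost everywhere. As $b$ is arbitrary, $\tilde u$ is almost everywhere constant.

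(2) Differentiate (6.8) at $u_0$ in the direction $\eta$, and put $\tilde\eta=\eta\circ G$. By assumption, the derivative of the left side does not depend on $x$. Neither do the terms in which a power of $K$ is differentiated. Hence

$$\sum_{i=1}^q\mathbb E\big[\tilde\eta(x_i+y_i)\,(U\Psi)(S_q)\big],\qquad U=(I-K)\big(u_0I+(1-u_0)K\big)^{q-1},$$

is constant for almost every $x$. Here $\nu_{u_0}=\pi$ and $K$ is nilpotent on $\ker\pi$, so $U$ is invertible on $\ker\pi$. A difference of step $b$ in $x_1$ shows, as before, that $\tilde\eta(\cdot+b)-\tilde\eta$ is almost everywhere constant. The constant is zero because $\tilde\eta$ is bounded. □

For an integer $j\ge2$ and a rational $r\in(0,1)$, let $\mathcal B_{j,r}$ be the set of $P\in\mathcal M(\gamma,c,\theta)$ for which some weight $u\ge1/j$ satisfies

$$\big|\operatorname{Cov}(u(X_0),\mathbb I_{\{X_0\le r\}})\big|\ge1/j,\qquad a_m(P^u)\le j\exp(-m^\theta/j)\quad\text{for all }m\geq1. \tag{6.9}$$

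**Proposition 6.5.** *The set $\mathcal B_{j,r}$ is closed and has empty interior in $\mathcal M(\gamma,c,\theta)$.*

*Proof of Proposition 6.5.* Closedness follows from Lemma 6.1(3) and weak-\* compactness. Fix $P\in\mathcal M(\gamma,c,\theta)$ and $\eta\in(0,1)$. We construct $\widetilde P\in\mathcal M(\gamma,c,\theta)\setminus\mathcal B_{j,r}$ at distance at most $12\eta$ from $P$.

*The background.* Start from a sequence with law $P$. At each time, independently with probability $\eta$, switch to a fresh independent copy. Conditioning on the switching times, as in Lemma 6.1(2), shows that the new mixing coefficients are at most $(1-\eta)^ma_m(P)$.

Choose a set $E$ with $\int_Ef=\eta$, and redraw independently, from the density $f\mathbb I_E/\eta$, every value that falls in $E$. Call the result $(W_t)$. Let $\chi_0$ equal $1$ and $-1$ on two halves of $E$ of equal probability, and $0$ elsewhere. Then $\chi_0(W_t)$ has conditional mean zero given the other terms.

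*The perturbation.* Choose an integer $\varrho$ with $\varrho^\theta>jc$, and put $k=2j\varrho$. For a large integer $\ell$, set

$$N=(k+1)\ell,\qquad\epsilon=\eta\gamma e^{-c\ell^\theta}/(3N).$$

Let $\chi_{k+1}=\chi_0$ and $\chi_1=\dots=\chi_k=\mathbb I_{[0,r]}-\int_0^rf$. Take independent variables $\sigma_{t,i}$, where $\sigma_{t,0}$ is Bernoulli with mean $\epsilon$, $\sigma_{t,1},\dots,\sigma_{t,k+1}$ are uniform signs, and $\sigma_{t,k+2}=1$. Given these, let the $Y_t$ be independent with densities

$$f(x)\Big(1+\frac1{k+2}\sum_{i=0}^{k+1}\sigma_{t,i}\,\sigma_{t+\ell,i+1}\,\chi_i(x)\Big).$$

Call $\{t,t+\ell,\dots,t+N\}$ the *chain* starting at $t$. Expand the product of these densities over a finite interval and average over the signs. A term survives only if every sign in it occurs twice. So, given $(\sigma_{t,0})$, the joint density relative to $\prod f$ is a sum over families of disjoint chains inside the interval. The chain starting at $t$ contributes the factor

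$$\sigma_{t,0}\,(k+2)^{-k-2}\prod_{i=0}^{k+1}\chi_i(y_{t+i\ell}). \tag{6.10}$$

In particular, $Y_t$ has density $f$. The sequence $(Y_t)$ is $\ell$-dependent by construction. If $\sigma_{t,0}$ is set to zero for $-N<t\le0$, no chain meets both sides of the origin, and the past and future become independent. This changes the law by at most $N\epsilon$ in total variation, so all mixing coefficients of $(Y_t)$ are at most $3N\epsilon$.

Take $(Y_t)$ independent of $(W_t)$. Independently at each time, let $\widetilde X_t=Y_t$ with probability $\eta$, and $\widetilde X_t=W_t$ otherwise. Its law $\widetilde P$ has marginal density $f$. A block of length $l$ agrees with the original sequence with probability at least $1-3l\eta$, which gives the distance bound. Mixing coefficients are subadditive over independent sequences [18, Theorem 5.1], so

$$a_m(\widetilde P)\le(1-\eta)\gamma e^{-cm^\theta}+3N\epsilon\,\mathbb I_{\{m\le\ell\}}\le\gamma e^{-cm^\theta}.$$

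*The effect of selection.* Let $u\ge1/j$ be a weight satisfying the first condition of (6.9), and put $b=\int\chi_1uf$, so that $|b|\ge1/j$. Let $(V_i)$ have law $\widetilde P^u$, and put $h=\chi_0/u$. Then $|h|\le j$ and $\mathbb Eh(V_0)=0$. If $\mathcal N_t$ counts the retentions strictly between $0$ and $t$, then

$$\mu_u\,\mathbb E[h(V_0)h(V_m)]=\sum_{t\ge1}\mathbb E\big[\chi_0(\widetilde X_0)\chi_0(\widetilde X_t)\mathbb I_{\{\mathcal N_t=m-1\}}\big].$$

Insert the chain expansion on $[0,t]$. A family contributes only if it covers both $0$ and $t$, since otherwise a factor $\chi_0$ averages to zero. The terms with $t<N$ therefore vanish. Those with $t>N$ require $\sigma_{0,0}=\sigma_{t-N,0}=1$, so their sum is at most

$$\epsilon^2\sum_{t\ge1}\mathbb P\big(\mathrm{Bin}(t-1,1/j)<m\big)=jm\epsilon^2$$

in absolute value. For $t=N$ there is exactly one chain. By (6.10), that term equals $\epsilon(k+2)^{-k-2}\eta^4(\eta b)^ke_m$, where

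$$\sum_{m=1}^{N}e_mz^{m-1}=(z-1)^kQ(z).$$

Here $Q$ is the generating function of the number of retentions at the $(k+1)(\ell-1)$ times off the chain, computed with i.i.d. $Y_t$.

At $z=e^{i/N}$ we have $\operatorname{Re}Q(z)\ge\cos1$. Hence $\sum_m|e_m|\ge(2N)^{-k}/2$. On the other hand,

$$\sum_{m\le\varrho\ell}|e_m|\le2^k\,\mathbb P\big(\mathrm{Bin}((k+1)(\ell-1),1/j)<\varrho\ell\big),$$

which is exponentially small in $\ell$. For large $\ell$, some $m\in(\varrho\ell,N]$ thus has $|e_m|\ge(2N)^{-k}/(4N)$. Since $\epsilon$ decays faster than any power of $\ell$,

$$|\mathbb E[h(V_0)h(V_m)]|\ge C^{-1}\ell^{-k-2}e^{-c\ell^\theta},$$

with $C$ independent of $u$ and $\ell$. The second condition of (6.9) would bound this covariance by $4j^3\exp(-\varrho^\theta\ell^\theta/j)$. As $\varrho^\theta>jc$, this is impossible for large $\ell$, uniformly in $u$. So $\widetilde P\notin\mathcal B_{j,r}$. □

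**Proposition 6.6.** *Under (H2) and (4.2), $\mathbb E|\widehat\omega-\omega_0|^2\le C/n$.*

*Proof of Proposition 6.6.* Put $L_\omega(h)=\mathbb E[v_\omega(Z_0)]\,P^{wv_\omega}(h)$. Define $\Gamma$ from $L_\omega$ as $\widehat\Gamma$ was defined from $\widehat L_\omega$.

*Sampling error.* For $\Psi\ge0$, we have $K_w^q\Psi\ge M_w^q\Psi\ge(\inf w)^q\pi(\Psi)$. By this Doeblin condition, $(Z_i)$ is geometrically strongly mixing.

Let $|h|\le1$ have $k$ variables. Grouping (4.3) by the span $l=i_k-i_1+1$ gives

$$\widehat L_\omega(h)=\sum_{l\ge k}\frac1n\sum_{i=1}^{n-l+1}H_{l,\omega}(Z_i,\dots,Z_{i+l-1}),\qquad L_\omega(h)=\sum_{l\ge k}\mathbb EH_{l,\omega}.$$

Let $p_l$ be the probability that a sum of $k$ independent geometric waiting times, with success probability $\inf_{\omega,x}v_\omega(x)$, is at least $l$. The coefficients of $h$ in $H_{l,\omega}$ are positive and sum to at most $p_l$. The first two derivatives of $\ln v_\omega$ and $\ln(1-v_\omega)$ in $\omega$ are bounded. So the derivatives of $H_{l,\omega}$ of order $a\le2$ are bounded by $Cl^ap_l$.

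It follows that $\widehat L_\omega(h)$, $L_\omega(h)$ and their first two derivatives are bounded by $Ck^3$. By mixing, the $l$th term and its gradient have $\mathbb L^2$ error at most $Clp_l\sqrt{l/n}$, including the bias from the missing end terms. The sum of these errors is at most $Ck^3/\sqrt n$.

Since $k_j\le j$, these bounds can be summed against $2^{-j}$. Thus $\nabla\widehat\Gamma$ and $\nabla\Gamma$ are Lipschitz with a deterministic constant independent of $n$, and for each $\omega$,

$$\mathbb E\|\widehat\Gamma(\omega)-\Gamma(\omega)\|^2+\mathbb E\|\nabla\widehat\Gamma(\omega)-\nabla\Gamma(\omega)\|^2\le C/n. \tag{6.11}$$

*Separation.* The number $\Gamma_j(\omega)$ is $L_\omega(1)^2$ times the covariance (6.7) for $u=wv_\omega$. Moments determine laws on a cube. By Proposition 6.4(1), $\Gamma$ therefore vanishes exactly at $\omega_0$, where $u$ is a constant $u_0\le1/2$.

As $D(u_0)=0$, the derivative of $\Gamma_j$ at $\omega_0$ in a direction $e$ is a positive multiple of $\langle\Phi,D'(u_0)[-u_0\,e\cdot T]\,\Psi\rangle$. Every bounded function is a bounded almost everywhere limit of polynomials. So the vectors $\Phi$ and $\Psi$ built from monomials still span dense subspaces. By Proposition 6.4(2), $\nabla\Gamma(\omega_0)$ is injective. Compactness now gives $b>0$ with

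$$\|\Gamma(\omega)\|\ge b|\omega-\omega_0|,\qquad\omega\in\Omega.$$

*Conclusion.* Apply (6.11) on a fixed finite net and use the Lipschitz bound. With probability at least $1-C/n$, we obtain $\sup_\Omega\|\nabla\widehat\Gamma-\nabla\Gamma\|\le b/2$. On this event, the convexity of $\Omega$ gives

$$\tfrac b2|\widehat\omega-\omega_0|\le\|\widehat\Gamma(\widehat\omega)-\widehat\Gamma(\omega_0)\|\le2\|\widehat\Gamma(\omega_0)\|.$$

The result follows from (6.11) and the boundedness of $\Omega$. □

### 6.2. Proofs of the Main Results

*Proof of Theorem 5.1.* Let $u=w/w'$, and let $R$ be as in Proposition 6.3. We show that $u=1$.

**A signed path measure.** Let $M(dx)$ denote one transition of the chain in which the new value $x$ is recorded, so that $M_h=\int h(x)M(dx)$. We have

$$R=\sum_{i<d}M_{1-u}^i+RM_{1-u}^d,$$

and the last term is Hilbert–Schmidt. Hence $R$ is given by a signed kernel whose total variation kernel is bounded on $H$.

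Start from a state $y$ with law $\pi$, apply in succession

$$M(dx_1),\ R,\ M(dx_2),\ \dots,\ R,\ M(dx_d),$$

and call the final state $z$. This defines a finite signed measure $\Lambda(dy,dx,dz)$, with $y,x,z\in[0,1]^d$, such that

$$\int\Phi(y)\prod_ih_i(x_i)\,\Psi(z)\,d\Lambda=\langle\Phi,M_{h_1}R\cdots RM_{h_d}\Psi\rangle,\qquad\int|\Phi(y)\Psi(z)|\,d|\Lambda|\le C\|\Phi\|\|\Psi\|. \tag{6.12}$$

Each recorded value is drawn from a density given what precedes it. We may therefore write $\Lambda=dx\,\Lambda_x(dy,dz)$.

The identity $R=I+RM_{1-u}$ gives a decomposition $\Lambda=\Lambda^0+\dots+\Lambda^{d-1}$. In $\Lambda^0$, every $R$ is replaced by $I$. In $\Lambda^i$, the $i$th $R$ is replaced by $RM_{1-u}$ and all later ones by $I$.

The measure $\Lambda^0$ is the law of $(S_0,S_d,S_d)$ and is carried by $\{z=x\}$. Under $\Lambda^i$, $i\geq1$, the coordinate $z_i$ is an unrecorded value, drawn from a density after $x_i$. Thus $\Lambda^i$ is carried by

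$$\{z_i\ne x_i,\ z_l=x_l\text{ for all }l>i\}.$$

The pieces are therefore the restrictions of $\Lambda$ to disjoint sets defined in terms of $(x,z)$.

**The Markov property of $P'$.** Put $J_x(\Phi,\Psi)=\int\Phi(y)\Psi(z)\,d\Lambda_x$. First take

$$\Phi=R^*M^*_{uh_0}\cdots R^*M^*_{uh_{-k}}1,\qquad\Psi=RM_{uh_{d+1}}\cdots RM_{uh_{d+l}}1. \tag{6.13}$$

Under $P'$, the past and the future are independent given $d$ consecutive values. By (6.5), for almost every $x$, the quantity $J_x(\Phi,\Psi)\prod_iu(x_i)$ equals

$$\frac{\mu}{\mu'}f'_d(x)\ \mathbb E'\Big[\prod_{i\le0}h_i(X_i')\,\Big|\,x\Big]\ \mathbb E'\Big[\prod_{i>d}h_i(X_i')\,\Big|\,x\Big],$$

where the conditioning is on $(X_1',\dots,X_d')=x$. Consequently, on the linear spans of the vectors (6.13),

$$J_x(\Phi,\Psi)J_x(\Phi',\Psi')=J_x(\Phi,\Psi')J_x(\Phi',\Psi)\quad\text{for almost every }x. \tag{6.14}$$

These spans are dense. Indeed, $M_{1-u}^d$ is compact, so the spectrum of $R$ is countable and does not separate $0$ from infinity. By Runge's theorem, $R^{-1}$ is a norm limit of polynomials in $R$. Together with (6.3), this is all that the proof of Lemma 6.2 requires.

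By (6.12), $J$ is a continuous bilinear map from $H\times H$ to $\mathbb L^1(dx)$. Passing to almost everywhere convergent subsequences extends (6.14) to all of $H$.

Apply (6.14) to the indicators of a countable generating algebra. By a monotone class argument, for almost every $x$ it holds for the indicators of all Borel sets simultaneously. We may then choose $\Phi'=1$ and $\Psi'=\mathbb I_{\{x\}}$.

Let $\rho(dy\mid x)$ be the conditional law of $S_0$ given $S_d=x$ under $P$. The description of $\Lambda^0$ gives $\Lambda_x(dy,\{x\})=f_d(x)\rho(dy\mid x)$, and $f_d>0$ almost everywhere. Writing a bar for integration over $y$, we conclude that

$$\Lambda(dy,dx,dz)=\rho(dy\mid x)\,\bar\Lambda(dx,dz). \tag{6.15}$$

By restriction, each $\Lambda^i$ factorizes in the same way.

**Two factorizations of one measure.** Let $\Xi(dy,dx_1,dz)$ be the signed measure obtained by starting from $y$ with law $\pi$ and applying

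$$M(dx_1),\ R,\ M(dz_1),\ M(dz_2),\ \dots,\ M(dz_d).$$

The measure $\Lambda^0+\Lambda^1$ corresponds to $M(dx_1),R,M(dx_2),\dots,M(dx_d)$. One further transition from its final state produces $\Xi$, with $(z_1,\dots,z_{d-1})=(x_2,\dots,x_d)$. This transition does not involve $y$, so (6.15) gives

$$\Xi=\rho(dy\mid x_1,z_1,\dots,z_{d-1})\,\bar\Xi(dx_1,dz).$$

On the other hand, $\Lambda^1=(1-u(z_1))\,\Xi$, with $(x_2,\dots,x_d)=(z_2,\dots,z_d)$. On the set $\{u(z_1)\ne1\}$, (6.15) therefore also gives

$$\Xi=\rho(dy\mid x_1,z_2,\dots,z_d)\,\bar\Xi(dx_1,dz).$$

Hence, $|\bar\Xi|$-almost everywhere on this set,

$$\rho(\cdot\mid x_1,z_1,\dots,z_{d-1})=\rho(\cdot\mid x_1,z_2,\dots,z_d). \tag{6.16}$$

Suppose that $\{u\ne1\}$ has positive Lebesgue measure. The measure $\bar\Xi$ is absolutely continuous, and by (6.3),

$$\int_{x_1}u(x_1)\,\bar\Xi(dx_1,dz)=f_d(z)\,dz.$$

So $\bar\Xi$ does not vanish on $\{u(z_1)\ne1\}$, and (6.16) holds on a set of positive Lebesgue measure. Its left side does not involve $z_d$. By Fubini's theorem,

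$$\rho(\cdot\mid x_1,z_2,\dots,z_{d-1},z_d)=\rho(\cdot\mid x_1,z_2,\dots,z_{d-1},z_d')$$

on a set of $(x_1,z_2,\dots,z_d,z_d')$ of positive measure. This step uses $d\ge2$. Taking the marginal law of $X_0$ contradicts condition (c).

Thus $u=1$ almost everywhere and $R=I$. Formula (6.5) with $k=1$ and $h_1=1$ gives $\mu'=\mu$. The same formula then gives $P'=P$. □

*Proof of Theorem 5.2.* Suppose that $P'^{\,w'}=P^w$, and put $\zeta=\inf w'$. Select once more with the weight $\zeta/w'$. Lemma 6.1(1) gives

$$P^u=P'^{\,\zeta},\qquad u=\zeta w/w',\qquad f'=uf/\mu_u. \tag{6.17}$$

If $P'$ is $q$-dependent, then so is $P^u$, by Lemma 6.1(2). Proposition 6.4 shows that $u(X_0)$ is constant, whence $f'=f$. If both populations satisfy (H2), apply this to the one of larger order. □

*Proof of Theorem 5.3.* Suppose that identification within $\mathcal M(\theta)$ fails at $P\in\mathcal M(\gamma,c,\theta)$. Then (6.17) holds for some $P'\in\mathcal M(\theta)$ with $f'\ne f$. By Lemma 6.1(2), $P^u\in\mathcal M(\theta)$. Moreover,

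$$\operatorname{Cov}(u(X_0),\mathbb I_{\{X_0\le r\}})=\mu_u\int_0^r(f'-f)$$

is nonzero for some rational $r$. Hence $P\in\mathcal B_{j,r}$ for large $j$. By Proposition 6.5 and Baire's theorem, the complement of $\bigcup_{j,r}\mathcal B_{j,r}$ is a dense $G_\delta$. □

*Proof of Theorem 5.4.* The product of an ergodic sequence and an independent i.i.d. sequence is ergodic, and inducing preserves ergodicity. So $(Z_i)$ is ergodic, and almost surely $\bar h_j\to P^w(h_j)$ for every $j$. The criterion (4.1) then tends to zero at $(P,w)$, hence also at $(\widehat P,\widehat w)$.

By Lemma 6.1(3), every limit point $(P',w')$ of the minimizers satisfies $P'^{\,w'}(h_j)=P^w(h_j)$ for all $j$. Thus $P'^{\,w'}=P^w$, and $f'=f$. Compactness gives $\|\widehat f^D-f\|_1\to0$. The last assertion follows by dominated convergence. □

*Proof of Theorem 5.5.* The first assertion is Proposition 6.6. Let $\widetilde\beta_{j,k}$ and $\widetilde\alpha_{\tau,k}$ be the estimated coefficients with $\omega_0$ in place of $\widehat\omega$.

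**Concentration.** Let $h$ satisfy $\mathbb Eh(Z_0)=0$, $\mathbb Eh(Z_0)^2\le C$ and $|h|\le C/\lambda_n$. If $t_n$ is the time of $Z_n$, then

$$\sum_{i=1}^nh(Z_i)=\sum_{t=1}^{t_n}\delta_th(X_t).$$

Except with exponentially small probability, $t_n\le2n/\inf w$. Removing the conditioning on $\delta_0=1$ costs a factor $1/\mu_w$, and the summands on the right are then centred and $q$-dependent. For each possible value of $t_n$, split the sum into $q+1$ sums of independent variables and apply Bernstein's inequality. A union bound gives, for large enough $\kappa$,

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nh(Z_i)\Big|>\frac{\kappa\lambda_n}4\Big)\le Cn^{-4}.$$

Apply this to $(\psi_{j,k}-\beta_{j,k})/w$, to $|\psi_{j,k}|-\mathbb E|\psi_{j,k}(Z_0)|$, and to their analogues for $\phi_{\tau,k}$. Note that $\sum_i1/w(Z_i)\ge n$ and $\lambda_n\le2^{-j/2}$. On an event $\mathcal G$ of probability at least $1-Cn^{-3}$, we obtain, for all $j\le j_1$ and all $k$,

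$$|\widetilde\beta_{j,k}-\beta_{j,k}|\le\frac{\kappa\lambda_n}4,\qquad\frac1n\sum_i|\psi_{j,k}(Z_i)|\le C2^{-j/2},$$

and likewise for the scaling coefficients. The normalized weights $v_\omega(Z_i)/\sum_lv_\omega(Z_l)$ are $C/n$-Lipschitz in $\omega$. Hence, on $\mathcal G$,

$$|\widehat\beta_{j,k}-\widetilde\beta_{j,k}|\le\Delta_j:=C2^{-j/2}|\widehat\omega-\omega_0|.$$

**The risk.** On $\mathcal G$, a thresholded coefficient has error at most $5\kappa\lambda_n/4+\Delta_j$. If both $|\beta_{j,k}|$ and $\Delta_j$ are below $\kappa\lambda_n/4$, it is set to zero and its error is $|\beta_{j,k}|$. In every case, the error is at most $C(\min(|\beta_{j,k}|,\lambda_n)+\Delta_j)$. Therefore

$$\|\widehat f^H-f\|_2^2\le C\lambda_n^2+C\sum_{j\le j_1}\sum_k\min(\beta_{j,k}^2,\lambda_n^2)+\sum_{j>j_1}\sum_k\beta_{j,k}^2+C|\widehat\omega-\omega_0|^2\ln n. \tag{6.18}$$

The two sums are bounded as in [1, 16]. With $p'=\min(p,2)$, we have $\|\beta_{j,\cdot}\|_{\ell^{p'}}\le C2^{-j(s+1/2-1/p')}$. In the first sum, bound each term by $\lambda_n^2$ when $2^j\le\lambda_n^{-2/(2s+1)}$, and by $\lambda_n^{2-p'}|\beta_{j,k}|^{p'}$ otherwise. This gives $C\lambda_n^{4s/(2s+1)}$. The second sum is at most $C\lambda_n^{4(s+1/2-1/p')}$, which is of smaller order.

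Outside $\mathcal G$, we use the deterministic bound $\|\widehat f^H-f\|_2^2\le Cn^2$, which contributes $C/n$ to the risk. Taking expectations in (6.18) and applying Proposition 6.6 completes the proof. □
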